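\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Wb}{\mathbf W}
\newcommand{\wb}{\mathbf w}
\newcommand{\vb}{\mathbf v}
\newcommand{\ub}{\mathbf u}
\newcommand{\xb}{\mathbf x}
\newcommand{\gb}{\mathbf g}
\newcommand{\Ib}{\mathbf I}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Acc}{\mathrm{Acc}_{\mathrm{wg}}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Sharp Minority-Size Threshold Between Permanent and Transient Spurious Feature Learning in Two-Layer CNNs}
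\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained on group-imbalanced data often acquire a \textit{spurious feature} before the core feature. Deng, Yang, Mirzasoleiman and Gu (2023) proved this for a two-layer cubic convolutional network, up to the iteration at which the spurious feature is first learned. We determine what happens in their model at all later iterations. The outcome is decided by $\Gamma=2(1-\alpha)N\beta_c^3/\sigma_p^3$, where $(1-\alpha)N$ is the expected number of minority examples, $\beta_c$ is the core strength and $\sigma_p$ is the noise level. Below $\Gamma=1$, the worst-group accuracy of gradient descent stays near zero forever, although the training loss vanishes. Above $\Gamma=1$, it jumps from near zero to near one at an explicit time and stays there forever. The transition has width of order $1/\log J$ for $J$ filters, and inside it the failure probability follows a Gumbel law. Finally, below the same threshold, no adaptive reweighting or resampling of the data learns the core feature in polynomial time, with or without momentum.
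\end{abstract}

\section{Introduction}
A spurious feature agrees with the label on most of the training data without determining it. A classifier that relies on such a feature can be accurate on average and yet wrong on nearly every example of the minority groups, where the agreement fails \citep{sagawa2020a,sagawa2020b}. \citet{deng2023} explained how this reliance arises in a nonlinear model. Their main result (Theorem~2.2 there) concerns a two-layer convolutional neural network (CNN) trained by gradient descent (GD). It shows that a strong spurious feature is learned while the core feature is still at its initial scale.

That theorem ends when the spurious feature is first learned. The minority examples are then misclassified, so training is far from over. The network can go on to fit them either by learning the core feature or by memorizing their noise. This leaves a basic question: \textit{Is the failure on the minority groups a phase of training, or is it the final outcome?}

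We show that both answers occur and locate the boundary between them. The proof attaches to each feature and each noise patch a \emph{clock}, which is the loss derivative it has accumulated, and a \emph{budget}, which is set by the initialization. A direction is learned when its clock reaches its budget, and one linear identity among the clocks decides which budgets are reached. Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item We describe GD in the model of \citet{deng2023} on an infinite time horizon.
\begin{itemize}[leftmargin=*,nosep]
\item We prove a threshold, with its exact constant, between permanent failure and permanent recovery. We also find the limiting probability of failure in the critical window.
\item We compute the times of onset and of recovery up to a factor $1+o(1)$.
\end{itemize}
\item We prove that the same threshold limits all methods that reweight or resample the data, including their Progressive Data Expansion (PDE) algorithm.
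\item We allow any polynomial sample size, including $N\gg d$. The noise is not taken to be orthogonal to the features, and nothing is assumed about the trajectory.
\end{itemize}

\section{When Does ERM Recover from Spurious Correlation?}
We first recall the setting of \citet{deng2023} and then state our main theorem.

\subsection{Empirical Risk Minimization}
Given $N$ training examples, empirical risk minimization (ERM) by GD is the iteration
\begin{equation}\label{eq:gd}
\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla\cL(\Wb^{(t)}),\qquad
\cL(\Wb)=\frac1N\sum_{i=1}^N\ell\big(y_if(\xb_i;\Wb)\big),
\end{equation}
where $\ell(m)=\log(1+e^{-m})$.

\subsection{Data Distribution and Network}
\begin{definition}[Data model of \citealp{deng2023}]
Let $\vb_c,\vb_s\in\mathbb R^d$ be orthonormal. The label $y$ is uniform on $\{\pm1\}$. The spurious label $a$ equals $y$ with probability $\alpha$ and $-y$ otherwise. The input $\xb$ has three patches, in any order: the core feature $\beta_cy\vb_c$, the spurious feature $\beta_sa\vb_s$, and independent noise $\bxi\sim\cN(0,(\sigma_p^2/d)\Ib_d)$.
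\end{definition}
The training examples are independent. We write $S_1=\{i:a_i=y_i\}$ for the majority, $S_2=\{i:a_i=-y_i\}$ for the minority, and $N_g=|S_g|$. The network is
\[
f(\xb;\Wb)=\sum_{j=1}^J\sum_{p=1}^3\la\wb_j,\xb^{(p)}\ra^3,
\]
with independent initial filters $\wb_j^{(0)}\sim\cN(0,\sigma_0^2\Ib_d)$. All limits are taken as $d\to\infty$.

\begin{condition}\label{cond}
The numbers $\sigma_p,\beta_s>0$ and $\alpha_0\in(1/2,1)$ are fixed. We have $\beta_c\to0$, $\alpha_0\le\alpha<1$, $(1-\alpha)N\to\infty$, $N\le\mathrm{poly}(d)$ and $\log^2d\le J\le\polylog(d)$. With $M=\max\{J,\beta_c^{-3},(1-\alpha)^{-1}\}$,
\[
M^8/\sqrt d\le\sigma_0\le M^{-2},\qquad 0<\eta\le M^{-7}.
\]
\end{condition}
If $1/\beta_c$ and $1/(1-\alpha)$ are at most polylogarithmic, this admits the scaling $\sigma_0^2=\polylog(d)/d$ of \citet{deng2023}, with step sizes as large as $1/\polylog(d)$. With a larger initialization, these two quantities may be small powers of $d$.

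\subsection{Understanding the Entire Training Process}
The worst-group accuracy $\Acc$ is the smallest test accuracy among the four groups $(y,a)$. We say that the network \emph{follows $a$} if, in each group, $\mathrm{sgn}f(\xb;\Wb)=a$ with probability at least $1-e^{-M}$. We define \emph{follows $y$} in the same way. These properties imply $\Acc\le e^{-M}$ and $\Acc\ge1-e^{-M}$ respectively, and $e^{-M}\le d^{-\log d}$. Put $\nu=\sigma_0\sqrt{2\log J}$ and
\[
\Gamma=\frac{2(1-\alpha)N\beta_c^3}{\sigma_p^3},\quad
T_0=\frac{2}{3\eta(2\alpha-1)\beta_s^3\nu},\quad
T_1=\frac{\min\{1,\Gamma\}}{6\eta\alpha(1-\alpha)\beta_c^3\nu},\quad
T_*=\Big\lceil\frac{e^{M^3}}{\eta}\Big\rceil .
\]
Condition~\ref{cond} gives $T_0=o(T_1)$ and $T_1=o(T_*)$.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond} and fix $\epsilon\in(0,1)$. With probability $1-o(1)$ over the data and the initialization, the iterates \eqref{eq:gd} have the following properties.
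\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{Onset and plateau.} We have $\max_j|\la\wb_j^{(t)},\vb_s\ra|=O(\sigma_0\sqrt{\log d})$ for $t\le(1-\epsilon)T_0$. The same bound holds for $\vb_c$ for $t\le(1-\epsilon)T_1$. For $(1+\epsilon)T_0\le t\le(1-\epsilon)T_1$, the network follows $a$ and
\[
\Big|\beta_s^3\sum_j\la\wb_j^{(t)},\vb_s\ra^3-\log\frac{\alpha}{1-\alpha}\Big|\le\epsilon .
\]
\item \textbf{Permanent failure.} If $\Gamma\le1-\epsilon$, then for every $t\ge(1+\epsilon)T_0$ the network follows $a$, and
\[
\max_j\la\wb_j^{(t)},\vb_s\ra=\tilde\Omega(1/\beta_s),\qquad
\max_j|\la\wb_j^{(t)},\vb_c\ra|\le\tilde O(\sigma_0)\max_j\la\wb_j^{(t)},\vb_s\ra .
\]
For $t\le T_*$ we also have $\max_j|\la\wb_j^{(t)},\vb_c\ra|=O(\sigma_0\sqrt{\log d})$.
\item \textbf{Permanent recovery.} If $\Gamma\ge1+\epsilon$, then for every $t\ge(1+\epsilon)T_1$ the network follows $y$, and $\max_j\la\wb_j^{(t)},\vb_c\ra\ge J^{-1/3}/\beta_c$.
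\end{enumerate}
In both (2) and (3), $\cL(\Wb^{(t)})\to0$ as $t\to\infty$.
\end{theorem}

When $\Gamma\to1$ the outcome is random, and we can give its limiting law.

\begin{theorem}[Critical window]\label{thm:window}
Assume Condition~\ref{cond}, $(1-\alpha)N/\log^2J\to\infty$, and $2(\Gamma-1)\log J\to x\in\mathbb R$. Let $\gamma_{\mathrm E}$ be Euler's constant. The probability that the GD iterates follow $a$ for all $t\ge T_*$ tends to $\exp(-e^{x-\gamma_{\mathrm E}})$. The probability that they follow $y$ for all $t\ge T_*$ tends to $1-\exp(-e^{x-\gamma_{\mathrm E}})$.
\end{theorem}

\paragraph{Discussion.}
The proofs are in Appendices~\ref{app:main} and~\ref{app:window}. The conclusion of \citet{deng2023} is that after $\tilde\Theta(1/(\eta\beta_s^3\sigma_0))$ steps the spurious correlation is $\tilde\Omega(1/\beta_s)$ and the core correlation is $\tilde O(\sigma_0)$. This is the left end of the plateau in part~(1). Their argument assumes a bound on the noise correlations along the trajectory, which we do not need. Parts~(2) and~(3) decide whether the failure they found lasts.

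Here is the intuition for the threshold. Up to small errors, the correlation $z$ of a filter with a patch direction of strength $b$ obeys $z\leftarrow z+b^3hz^2$, where $h$ collects the loss derivatives of the examples containing that patch. Thus $1/(b^3z)$ falls by about $h$ at each step. The direction is learned when the clock $A=\sum_th$ reaches the budget $B=1/(b^3\max_jz_j^{(0)})$, and the clock can go no further. Every example advances the core clock. Majority examples advance the spurious clock, and minority examples turn it back. Therefore
\[
A_c=A_s+2\sum_{i\in S_2}A_i,
\]
where $A_i$ is the clock of the $i$th noise patch. The spurious budget is negligible, so the right side can reach about $2N_2/(\sigma_p^3\nu)$. The core feature needs about $1/(\beta_c^3\nu)$. The ratio of the two is asymptotic to $\Gamma$.

\section{Can Reweighting Move the Threshold?}
\subsection{Theoretical Implications}
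Theorem~\ref{thm:main} separates two causes of poor worst-group accuracy.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{When training is too short ($\Gamma>1$).} ERM corrects itself without group labels. The delay is $T_1/T_0=\frac{2\alpha-1}{4\alpha(1-\alpha)}(\beta_s/\beta_c)^3$, which does not decrease with more data.
\item \textbf{When the minority is too small ($\Gamma<1$).} Longer training never helps. The cause is not a preference for small norm. If $(1-\alpha)N\gg\beta_c^{-2}$, a filter aligned with the core feature attains the same training margin as GD with a far smaller norm (Remark~\ref{rem:norm}).
\end{itemize}

\subsection{A Barrier for All Reweighting Methods}
The identity among the clocks holds however the examples are weighted. Fix a momentum coefficient $\gamma\in[0,1)$ and set $\gb^{(0)}=0$. A \emph{reweighted run} is a sequence
\begin{equation}\label{eq:rw}
\gb^{(t+1)}=\gamma\gb^{(t)}+(1-\gamma)\sum_{i=1}^Nq_i(t)\nabla_{\Wb}\ell\big(y_if(\xb_i;\Wb^{(t)})\big),\qquad
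\Wb^{(t+1)}=\Wb^{(t)}-\eta\gb^{(t+1)},
\end{equation}
where $q_i(t)\ge0$ and $\sum_iq_i(t)\le1$. The weights may depend in any way on the data, the group labels and the trajectory. This is the generalized reweighting class of \citet{zhai2023}, with momentum and learning rate decay added. It contains minibatch SGD, subsampling, GroupDRO \citep{sagawa2020a} and PDE, all without weight decay. GD is the case $\gamma=0$, $q_i=1/N$.

\begin{theorem}\label{thm:rw}
Assume Condition~\ref{cond} and $\Gamma\le1-\epsilon$ for a fixed $\epsilon>0$. With probability $1-o(1)$, every reweighted run satisfies
\[
\max_j|\la\wb_j^{(t)},\vb_c\ra|=O(\sigma_0\sqrt{\log d})\qquad\text{for all }t\le T_*.
\]
If also $\beta_c^6J\log^3d\to0$, then $\Acc(\Wb^{(t)})\le1/2+o(1)$, uniformly over these runs and times.
\end{theorem}
The proof is in Appendix~\ref{app:rw}. The extra hypothesis is automatic if $(1-\alpha)N\ge J^2$, and $T_*$ exceeds every polynomial in $d$. Together with Theorem~\ref{thm:main}(3), this shows that plain GD needs asymptotically the fewest minority examples of any method in the class. Group information may change how soon the core feature is learned, but it cannot lower the threshold by any constant factor.

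\section{Related Work}
The closest work is \citet{deng2023}, whose model we use. For linear classifiers, \citet{sagawa2020b} showed that memorizing the minority can cost less norm than using the core feature. \citet{bayat2024} exhibited both eventual recovery and failure through memorization, depending on whether example-specific features are present. The qualitative mechanism behind our dichotomy is due to these two papers. For networks, \citet{yang2024} treat early training through a linearization, \citet{chen2023} study invariant and spurious features in a patch model, and \citet{qiu2024} quantify how a fitted spurious feature slows the core gradient. Recently, \citet{labonte2026} proved that online SGD on a ReLU network prefers a linear shortcut to an XOR signal. Their theorem covers $O(\eta^{-1}\log d)$ steps and a vanishing minority fraction, and they give preliminary evidence of recovery at a constant fraction. Their model differs from ours, and neither result implies the other.

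A second line of work compares signal learning with noise memorization when there is no spurious feature. For the activation $\mathrm{ReLU}^q$, \citet{cao2022} locate a transition at $N\cdot\mathrm{SNR}^q\approx1$, up to logarithmic factors, on polynomial horizons and with $d\gg N$. \citet{kou2023} treat ReLU up to constant factors. Our $\Gamma$ has the form of the quantity of Cao et al., with twice the minority size in place of $N$. To our knowledge, the exact constant, the critical window and the infinite horizon are new for this model. On reweighting, \citet{zhai2023} show that it has nearly the same implicit bias as ERM for linear models and in the kernel regime. Theorem~\ref{thm:rw} concerns feature learning, covers early stopping, and does not require the weights to converge.

Several of our tools have precedents. The expansion of the filters along the patches, and the idea of bounding outputs by the logarithm of the horizon, come from \citet{cao2022}. Our reciprocal estimate refines the tensor power comparisons of \citet{allenzhu2023} and \citet{jelassi2022}. Integrating the dynamics against accumulated gradients is familiar from diagonal linear networks \citep{woodworth2020,pesme2023}. We control the growth of the norm through homogeneity, as in \citet{lyu2020}.

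\section{Conclusion}
In the cubic CNN of \citet{deng2023}, reliance on the spurious feature is permanent with fewer than about $\sigma_p^3/(2\beta_c^3)$ minority examples and transient with more. Reweighting the data does not lower this number.

\noindent\textbf{Limitations and future work.} The results are asymptotic, and we report no experiments. Condition~\ref{cond} places explicit lower bounds on $\beta_c$, $1-\alpha$ and $\sigma_0$ that the earlier theorem does not state, and we have not optimized its exponents. Theorem~\ref{thm:rw} is a barrier for a class of algorithms, not an information-theoretic bound. It stops at $T_*$ and does not cover weight decay, data augmentation or pretraining.

\appendix
\section{Proof Preliminaries}
\noindent\textbf{Notation.} Condition~\ref{cond} is in force and $d$ is large. Implicit constants may depend on the fixed parameters, including $\epsilon$ and $\gamma$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the time, the indices and the weights $q_i(t)$. Tildes hide powers of $\log d$. We often use $J\le M$ and $\sqrt{\log d}\le M^{1/4}$.

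Let $\psi(m)=-\ell'(m)=1/(1+e^m)$. We will use the elementary bounds
\[
\frac{\psi(m+x)}{\psi(m)}\le e^{|x|},\qquad
0\le\ell''(m)\le\psi(m)\le\ell(m)\le e^{-m},\qquad
\ell(m)\le2\psi(m)\ \text{ for }m\ge0.
\]

\noindent\textbf{Directions and margins.} Let $\cK=\{c,s\}\cup[N]$. Define strengths and unit vectors by $(b_c,\ub_c)=(\beta_c,\vb_c)$, $(b_s,\ub_s)=(\beta_s,\vb_s)$ and $(b_i,\ub_i)=(\|\bxi_i\|,y_i\bxi_i/\|\bxi_i\|)$. Set
\[
z_{kj}(t)=\la\wb_j^{(t)},\ub_k\ra,\qquad F_k=b_k^3\sum_jz_{kj}^3 .
\]
The margin of example $i$ is $m_i=y_if(\xb_i;\Wb)=F_c+y_ia_iF_s+F_i$.

\noindent\textbf{Clocks.} For a reweighted run define
\[
h_i=3\eta q_i\psi(m_i),\qquad h_c=\sum_ih_i,\qquad h_s=\sum_iy_ia_ih_i,\qquad A_k(t)=\sum_{\tau<t}h_k(\tau),
\]
and $A_{S_g}=\sum_{i\in S_g}A_i$. Then $|h_k|\le h_c\le3\eta$ and
\begin{equation}\label{eq:identity}
h_c=h_s+2\sum_{i\in S_2}h_i,\qquad A_c=A_s+2A_{S_2},\qquad A_{S_1}=A_s+A_{S_2}.
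\end{equation}
Let $\Delta_{kj}=b_k^3h_kz_{kj}^2$. The weighted gradient in $\wb_j$, multiplied by $-\eta$, is $\sum_{k\in\cK}\Delta_{kj}\ub_k$. Unrolling \eqref{eq:rw} gives
\[
\wb_j^{(t)}=\wb_j^{(0)}+\sum_{k\in\cK}\rho_{kj}(t)\ub_k,\qquad
\rho_{kj}(t)=\sum_{\tau<t}(1-\gamma^{t-\tau})\Delta_{kj}(\tau).
\]
This does not require the $\ub_k$ to be linearly independent. We approximate $z_{kj}$ by $p_{kj}(t)=z_{kj}(0)+\sum_{\tau<t}\Delta_{kj}(\tau)$. The error is
\begin{equation}\label{eq:error}
z_{kj}(t)-p_{kj}(t)=-\sum_{\tau<t}\gamma^{t-\tau}\Delta_{kj}(\tau)+\sum_{l\in\cK\setminus\{k\}}\la\ub_k,\ub_l\ra\rho_{lj}(t).
\end{equation}
Only $h_s$ can be negative. To handle this we add a mirror index $\bar s$, with $b_{\bar s}=\beta_s$, whose $z$, $p$, $h$ and $A$ are the negatives of those of $s$. For $k\in\cK\cup\{\bar s\}$ let
\[
P_k=\max_jp_{kj},\qquad \hat F_k=b_k^3\sum_jp_{kj}^3,\qquad B_k=\frac1{b_k^3P_k(0)} .
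\]
Finally, put $\bar B=1/(\sigma_p^3\nu)$ and $\omega=\max_{k,j}|z_{kj}(0)|$.

\begin{lemma}[Initialization]\label{lem:init}
With probability $1-o(1)$ the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $N_1=(1+o(1))\alpha N$ and $N_2=(1+o(1))(1-\alpha)N$.
\item The quantities $|b_i/\sigma_p-1|$, $|\la\ub_k,\ub_l\ra|$ for distinct $k,l\in\cK$, and $|\la\wb_j^{(0)},\wb_{j'}^{(0)}\ra/(\sigma_0^2d)-\mathbf 1_{j=j'}|$ are all $O(\sqrt{\log d/d})$.
\item $\omega=O(\sigma_0\sqrt{\log d})$, and $P_k(0)\ge\sigma_0$ for all $k\in\cK\cup\{\bar s\}$.
\item $B_k=(1+o(1))/(b_k^3\nu)$ for $k\in\{c,s,\bar s\}$, and $\sum_{i\in S_g}|B_i/\bar B-1|=o(N_g)$ for $g=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Chebyshev's inequality. Part (ii) and the bound on $\omega$ follow from Gaussian and chi-square tail bounds and a union bound over polynomially many events. Given the data, each $P_k(0)/\sigma_0$ has the law of the maximum $X$ of $J$ independent standard Gaussians. Since $\mathbb P(X<1)\le0.85^J$ and $J\ge\log^2d$, a union bound completes (iii). Lemma~\ref{lem:max} gives $\mathbb E|\sqrt{2\log J}/\max\{X,1\}-1|\to0$, so (iv) follows from Markov's inequality.
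\end{proof}
We work on this event from now on. On it,
\begin{equation}\label{eq:budgets}
B_k=\Omega(M^{-1/4}/\sigma_0),\qquad B_c\le M/\sigma_0,\qquad \bar B=o(B_c),\qquad 2N_2\bar B=(1+o(1))\Gamma B_c .
\end{equation}

\begin{lemma}[Test predictions]\label{lem:test}
Suppose $r\ge1$ and $\|\Wb-\Wb^{(0)}\|_F\le M^3r$. If $F_s-|F_c|>r^3/M$, the network follows $a$. If $F_c-|F_s|>r^3/M$, it follows $y$.
\end{lemma}
\begin{proof}
On a test example, $f=yF_c+aF_s+\sum_j\la\wb_j,\bxi\ra^3$. Each $\la\wb_j,\bxi\ra$ is a centered Gaussian with standard deviation $\sigma_p\|\wb_j\|/\sqrt d=O(\sigma_0r)$. With probability at least $1-2Je^{-2M}\ge1-e^{-M}$, all of them lie within $2\sqrt M$ standard deviations of zero. The sum of their cubes is then $O(M^{5/2}\sigma_0^3r^3)=o(r^3/M)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first relate clocks to correlations for all reweighted runs up to time $T_*$. We then specialize to GD, find the state reached at $T_*$, and show that it persists.

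\subsection{Clocks and Budgets}
\begin{lemma}[Clock law]\label{lem:clock}
For every reweighted run, $t\le T_*$, $k\in\cK\cup\{\bar s\}$ and $j\in[J]$:
\begin{enumerate}[label=(\alph*),nosep]
\item $P_k(t)\ge\sigma_0$ and $\big|1/(b_k^3P_k(t))-(B_k-A_k(t))\big|\le M^{-3}B_k$;
\item $b_k|p_{kj}(t)|\le2M$;
\item $|z_{kj}(t)-p_{kj}(t)|\le M^{-5}\max\{|p_{kj}(t)|,\sigma_0\}$.
\end{enumerate}
Moreover, $\sum_{l\in\cK}|\rho_{lj}(t)|=O(M^{9/4})$, and hence $\|\Wb^{(t)}-\Wb^{(0)}\|_F\le M^3$.
\end{lemma}
We record some consequences first, because the induction uses them. For $\kappa\in[1/M,1]$, call $k$ \emph{$\kappa$-dormant} if $A_k\le(1-\kappa)B_k$. At any time at which (a) holds, we have the following.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item Since $P_k>0$, we have $A_k\le(1+M^{-3})B_k$. In particular, $A_c\le2M/\sigma_0$, $|A_s|=O(\bar B)$ and $A_{S_2}\le(1+o(1))N_2\bar B$.
\item If $k$ is $\kappa$-dormant, then $P_k\le2\omega/\kappa$. For $k\notin\{s,\bar s\}$, each $p_{kj}$ is nondecreasing and so is at least $-\omega$. As $J(M\omega)^3=o(1)$, such $k$ always has $\hat F_k\ge-o(1)$, and has $\hat F_k=o(1)$ if it is dormant.
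\item One of $s,\bar s$ is $1$-dormant. So for every $k$, either all positive or all negative $p_{kj}$ have size at most $2\omega$. Hence $b_k^3\max_j|p_{kj}|^3\le|\hat F_k|+o(1)$.
\end{enumerate}
At any time at which (b) and (c) hold, direct substitution gives:
\begin{enumerate}[label=(C\arabic*),leftmargin=*,start=4]
\item $F_k=\hat F_k+O(1/M)$ and $|\Delta_{kj}|=O(\eta M)\max\{|p_{kj}|,\sigma_0\}$. The next increment of $\hat F_k$ is zero or has the sign of $h_k$, and its size is $O(M^5|h_k|)=o(1)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
The claims hold at time $0$. Assume (a)--(c) up to time $t<T_*$. We prove them in order at time $t+1$.

\emph{Part (a).} At each $\tau\le t$, Lemma~\ref{lem:step} applies with $\delta=M^{-5}$ and $h=b_k^3h_k(\tau)$, because $|h|\max_j|p_{kj}|=O(\eta M)\le\delta$. It gives $P_k(t+1)>0$. Summing its estimate over $\tau$ yields
\[
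\Big|\frac1{b_k^3P_k(t+1)}-B_k+A_k(t+1)\Big|\le5M^{-5}(A_c(t)+3\eta)=O(M^{-4}/\sigma_0)\le M^{-3}B_k,
\]
where the last step uses \eqref{eq:budgets}. This already implies (C1) at time $t+1$. For $k\in\{s,\bar s\}$ we get $1/P_k=O(\bar B)$, so $P_k=\Omega(\nu)\ge\sigma_0$. For the other $k$, $P_k$ is nondecreasing.

\emph{Part (b).} Put $\Lambda=2M^3$. If $\hat F_s(\tau)\ge\Lambda$ for some $\tau\le t$, then (C2) and (C4) give $m_i(\tau)\ge\Lambda-1$ on $S_1$. Hence $h_s(\tau)\le3\eta e^{1-\Lambda}$. All such steps together raise $\hat F_s$ by at most $O(M^5\eta T_*e^{-\Lambda})=o(1)$. Any other step ends below $\Lambda+o(1)$. Thus $\hat F_s\le\Lambda+1$ up to time $t+1$. The same argument with $S_2$ gives $\hat F_s\ge-\Lambda-1$.

Now let $k\in\{c\}\cup[N]$. If $\hat F_k(\tau)\ge2\Lambda+1$, every margin containing $F_k$ is at least $\Lambda-1$, so $h_k(\tau)\le3\eta e^{1-\Lambda}$. As before, $\hat F_k(t+1)\le2\Lambda+2$. Then (C3) gives $b_k^3|p_{kj}|^3\le4M^3+3\le8M^3$ for every index $k$.

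\emph{Part (c).} By (C4), $\max\{|p_{kj}|,\sigma_0\}$ changes by a factor $1+O(\eta M)$ at each step. Since $\gamma<1$ is fixed, summing a geometric series gives
\begin{equation}\label{eq:lag}
\sum_{\tau\le t}\gamma^{t+1-\tau}|\Delta_{kj}(\tau)|=O(M^{-6})\max\{|p_{kj}(t+1)|,\sigma_0\}.
\end{equation}
With (b), this shows $|\rho_{kj}(t+1)|=O(M/b_k)$. That is $O(M^{4/3})$ for $k=c$ and $O(M)$ otherwise.

Since $\sum_iA_i=A_c\le2M/\sigma_0$, \eqref{eq:budgets} shows that only $O(M^{5/4})$ examples have $A_i(t+1)>B_i/2$. Every other example has been $\frac12$-dormant throughout, so $|z_{ij}(\tau)|=O(\omega)$ for $\tau\le t$. The sum of $|\rho_{ij}(t+1)|$ over these other examples is therefore $O(\omega^2A_c)=o(1)$. Altogether $\sum_l|\rho_{lj}(t+1)|=O(M^{9/4})$, whatever the value of $N$. The last sum in \eqref{eq:error} is then $O(M^{5/2}/\sqrt d)=O(M^{-11/2}\sigma_0)$. Together with \eqref{eq:lag}, this proves (c).
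\end{proof}

\begin{lemma}[Core feature below the threshold]\label{lem:sub}
If $\Gamma\le1-\epsilon$, then in every reweighted run and for all $t\le T_*$, the index $c$ is $(\epsilon/2)$-dormant and $\max_j|z_{cj}(t)|=O(\omega)$.
\end{lemma}
\begin{proof}
By \eqref{eq:identity}, (C1) and \eqref{eq:budgets}, $A_c\le O(\bar B)+(2+o(1))N_2\bar B\le(1-\epsilon+o(1))B_c$. Now apply (C2) and Lemma~\ref{lem:clock}(c).
\end{proof}

\subsection{Gradient Descent up to Time $T_*$}
The rest of this appendix concerns GD. Let $t<T_*$. On the segment from $\Wb^{(t)}$ to $\Wb^{(t+1)}$ we have $b_k|\la\wb_j,\ub_k\ra|\le3M$. On that segment,
\[
\|\nabla^2\cL\|\le\max_i\big(\|\nabla m_i\|_F^2+\|\nabla^2m_i\|\big)=O(M^5)\le1/\eta .
\]
Therefore \emph{the loss is nonincreasing on $[0,T_*]$}.

Write $\mu_1=F_c+F_s$ and $\mu_2=F_c-F_s$, so that $m_i=\mu_g+F_i$ for $i\in S_g$. By (C2) and (C4),
\begin{equation}\label{eq:onesided}
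m_i\ge\mu_g-o(1),\qquad\psi(m_i)\le(1+o(1))\psi(\mu_g)\qquad(i\in S_g,\ t\le T_*).
\end{equation}
The next lemma gives a matching lower bound until the group has nearly spent its total budget.

\begin{lemma}[Group derivative]\label{lem:group}
Fix $\kappa\in(0,1)$. If $t\le T_*$ and $A_{S_g}(t)\le(1-\kappa)N_g\bar B$, then at time $t$ all but $o(N_g)$ examples of $S_g$ are $(\kappa/2)$-dormant, and
\[
\sum_{i\in S_g}\psi(m_i)=(1+o(1))N_g\psi(\mu_g).
\]
For $g=1$ the hypothesis holds for all $t\le T_*$, with $\kappa$ depending only on $\alpha_0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:init}(iv), there is a set $U\subseteq S_g$ of size $(1-o(1))N_g$ on which $B_i=(1+o(1))\bar B$ uniformly. Suppose $\tau\le t$ is the first time at which some $i_0\in U$ is not $(\kappa/2)$-dormant. Before $\tau$, every $i\in U$ has $F_i=o(1)$, so $h_i=(1+o(1))h_{i_0}$. Therefore
\[
A_{S_g}(t)\ge(1-o(1))|U|A_{i_0}(\tau)\ge(1-\kappa/2-o(1))N_g\bar B,
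\]
a contradiction. So all of $U$ is dormant at time $t$, and $\psi(m_i)=(1+o(1))\psi(\mu_g)$ on $U$. The remaining examples are covered by \eqref{eq:onesided}.

For the last claim, \eqref{eq:identity} and (C1) give $A_{S_1}\le(1+o(1))N_2\bar B$. Also $N_2/N_1\le(1-\alpha_0)/\alpha_0+o(1)$, which is bounded away from $1$.
\end{proof}

Let $\zeta=\hat F_s$, $\zeta^*=\log(\alpha/(1-\alpha))$ and $H=\min\{B_c,2N_2\bar B\}$. Then $\bar B=o(H)$, and
\[
T_0=(1+o(1))\frac{2B_s}{3\eta(2\alpha-1)},\qquad T_1=(1+o(1))\frac{H}{6\eta\alpha(1-\alpha)} .
\]
Fix a small constant $0<\lambda<\frac13\log(\alpha_0/(1-\alpha_0))$. The constants in terms written $O(\lambda)$ do not depend on $\lambda$. Let $\tau_3$ be the first $t\le T_*$ with $A_c(t)>(1-\lambda)H$, or $T_*$ if there is none.

\begin{lemma}[Onset and plateau]\label{lem:plateau}
There are times $\tau_1\le\tau_2$, both equal to $(1+O(\lambda))T_0$, such that
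\[
A_s(t)=(1+O(\lambda))B_st/T_0\quad(t\le\tau_1),\qquad|\zeta(t)-\zeta^*|\le2\lambda\quad(\tau_2\le t\le\tau_3).
\]
Moreover, $\tau_3=(1+O(\lambda))T_1$. If $\Gamma\le1-\epsilon$, then $\zeta\ge\zeta^*-2\lambda$ on all of $[\tau_2,T_*]$.
\end{lemma}
\begin{proof}
Let $t<\tau_3$. Then $c$ is $\lambda$-dormant, so $F_c=o(1)$. Also $A_{S_2}=(A_c-A_s)/2\le(1-\lambda/2)N_2\bar B$, so Lemma~\ref{lem:group} applies to both groups. Using $\psi(\zeta)=e^{-\zeta}\psi(-\zeta)$, we obtain
\begin{align}
h_s&=3\eta(1-\alpha)\psi(-\zeta)\big[(1+o(1))e^{\zeta^*-\zeta}-(1+o(1))\big],\label{eq:hs}\\
h_c&=3\eta(1-\alpha)\psi(-\zeta)\big[(1+o(1))e^{\zeta^*-\zeta}+(1+o(1))\big].\label{eq:hc}
\end{align}
By (C4), $\zeta$ moves in steps of size $o(1)$. It moves up when $\zeta\le\zeta^*-\lambda$ and down when $\zeta\ge\zeta^*+\lambda$. Since $h_c\le3\eta$ and $B_s=o(H)$, we have $T_0=o(\tau_3)$.

Let $\tau_1$ be the first time with $\zeta\ge\lambda$. Before $\min\{\tau_1,\tau_3\}$ we have $-o(1)\le\zeta<\lambda$, so \eqref{eq:hs} gives $h_s=\frac32\eta(2\alpha-1)(1+O(\lambda))$. By (C1), $\tau_1\le(1+O(\lambda))T_0$, and the formula for $A_s$ follows. At time $\tau_1$ we have $P_s=\Omega(M^{-1/3})$. Since $B_s=\Omega(M^2/\sqrt{\log M})$, Lemma~\ref{lem:clock}(a) gives
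\begin{equation}\label{eq:left}
(1+M^{-3})B_s-A_s(\tau_1)\le O(M^{1/3})+2M^{-3}B_s=o(B_s/M).
\end{equation}
In particular, $\tau_1=(1+O(\lambda))T_0$.

Let $\tau_2$ be the first time with $\zeta\ge\zeta^*-\lambda$. On $[\tau_1,\min\{\tau_2,\tau_3\})$ we have $\psi(-\zeta)\ge1/2$, so $h_s=\Omega(\eta(1-\alpha))=\Omega(\eta/M)$. By (C1) and \eqref{eq:left}, $\tau_2-\tau_1=o(B_s/\eta)=o(T_0)$. From $\tau_2$ to $\tau_3$, the direction and size of the steps keep $|\zeta-\zeta^*|\le2\lambda$.

As $\psi(-\zeta^*)=\alpha$, \eqref{eq:hc} now gives $h_c=6\eta\alpha(1-\alpha)(1+O(\lambda))$ on $[\tau_2,\tau_3)$. Also $A_c(\tau_2)\le3\eta\tau_2=o(H)$. Hence $\tau_3=(1+O(\lambda))T_1<T_*$.

Finally, let $\Gamma\le1-\epsilon$. Then $F_c=o(1)$ up to $T_*$ by Lemma~\ref{lem:sub}. Use Lemma~\ref{lem:group} for $S_1$ and \eqref{eq:onesided} for $S_2$. They show that \eqref{eq:hs} holds with ``$\ge$'' for all $t\le T_*$. So $\zeta$ still cannot decrease when $\zeta\le\zeta^*-\lambda$, which proves the last claim.
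\end{proof}

\begin{lemma}[Recovery]\label{lem:recover}
If $\Gamma\ge1+\epsilon$, then $F_c-|F_s|\ge3$ for $(1+\epsilon)T_1\le t\le T_*$. At time $T_*$, each of $S_1,S_2$ contains a $\kappa$-dormant example, for a constant $\kappa>0$.
\end{lemma}
\begin{proof}
Here $H=B_c$. By \eqref{eq:identity}, (C1) and \eqref{eq:budgets},
\[
A_{S_2}\le(1+o(1))B_c/2\le(1+o(1))N_2\bar B/(1+\epsilon).
\]
So Lemma~\ref{lem:group} applies to both groups for all $t\le T_*$. This proves the second claim.

Between $\tau_3$ and $T_*$, the clock $A_c$ grows by at most $2\lambda B_c$. Hence some $t'\in[\tau_3,\tau_3+\epsilon T_1/2]$ has $h_c(t')\le4\lambda B_c/(\epsilon T_1)$. If $\lambda$ is small enough in terms of $\epsilon$, then $t'\le(1+\epsilon)T_1$ and
\[
\sum_i\psi(m_i(t'))=\frac{Nh_c(t')}{3\eta}\le\frac{9\lambda N_2}{\epsilon}\le\frac{N_2}{100}.
\]
Lemma~\ref{lem:group} gives $\psi(\mu_g(t'))\le1/99$ for $g=1,2$. By \eqref{eq:onesided}, all margins are then positive, so $N\cL(\Wb^{(t')})\le N_2/50$. The loss is nonincreasing, so $\sum_i\psi(m_i)\le N\cL\le N_2/50$ on $[t',T_*]$. On this interval Lemma~\ref{lem:group} gives $\psi(\mu_g)\le1/49$. Thus $F_c-|F_s|=\min\{\mu_1,\mu_2\}\ge\log48>3$.
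\end{proof}

\subsection{Gradient Descent after Time $T_*$}
The weights diverge as the loss tends to zero. The cross terms in \eqref{eq:error} can then exceed the initialization, and the proof of Lemma~\ref{lem:clock} no longer applies. We replace it by an induction over scales. Let $r_n=2^nM$ and $t_n=\lceil e^{r_n^3}/\eta\rceil$, so that $t_0=T_*$.

\begin{lemma}[Persistence]\label{lem:late}
Let $\kappa\in[1/M,1]$ and $\theta=2\omega/(\kappa M)$. Suppose that both indices of a set $D$ are $\kappa$-dormant at time $T_*$, where either
\begin{itemize}[nosep]
\item[(F)] $D=\{c,i_1\}$ with $i_1\in S_1$, and $N_2=O(M)$; or
\item[(R)] $D=\{i_1,i_2\}$ with $i_1\in S_1$ and $i_2\in S_2$.
\end{itemize}
Then for all $n\ge0$ and $t\in[t_n,t_{n+1})$, we have $|z_{kj}|\le3\theta r_n$ for $k\in D$, and
\begin{equation}\label{eq:gap}
F_s-|F_c|\ge r_n^3/3\ \text{ in case (F)},\qquad F_c-|F_s|\ge r_n^3/3\ \text{ in case (R)}.
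\end{equation}
For all $t\ge T_*$, the network follows $a$ in case (F) and $y$ in case (R). In both cases the loss tends to zero.
\end{lemma}
\begin{proof}
Note that $\sigma_0/M\le\theta=O(M^{-7/4})$. Let $Q=\|\Wb-\Wb^{(0)}\|_F$ and $R=\sum_{k\in\cK,j}|\rho_{kj}|$. We show by induction on $n$ that at time $t_n$, with $r=r_n$,
\begin{gather}
Q\le M^2r,\qquad R\le M^6r,\qquad\max_{k\in D,\,j}|p_{kj}|\le\theta r,\label{eq:inv}\\
N\cL\le e^{-2r^3/3}.\label{eq:loss}
\end{gather}
All estimates below are uniform in $r\ge M$.

For $n=0$, \eqref{eq:inv} follows from Lemma~\ref{lem:clock} and (C2). By (C1), some $t<T_*$ has $\sum_i\psi(m_i)\le NM\sigma_0^{-1}e^{-M^3}=e^{-(1-o(1))M^3}$. At that time all margins are positive, so $N\cL\le2\sum_i\psi(m_i)$. Monotonicity of the loss gives \eqref{eq:loss}.

Now assume \eqref{eq:inv} and \eqref{eq:loss} at time $t_n$, and let $t\in[t_n,t_{n+1})$. As an inner induction hypothesis, suppose that throughout $[t_n,t]$ we have \eqref{eq:loss}, and \eqref{eq:inv} with $2r$ in place of $r$. We prove the same bounds at time $t+1$.

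\emph{Step 1: the margins force some directions to be large.} On $[t_n,t]$, for all $k$ and $j$,
\begin{equation}\label{eq:latez}
\sum_jz_{kj}^2\le2J\omega^2+2Q^2=O(M^4r^2),\qquad|z_{kj}-p_{kj}|=O(M^{1/4}R/\sqrt d)\le\theta r .
\end{equation}
For $k\in D$ this gives $|z_{kj}|\le3\theta r$, and so $F_k=o(r^3)$. By \eqref{eq:loss}, every margin is at least $r^3/2$. Applying this to the examples in $D$ proves \eqref{eq:gap} on $[t_n,t]$. In case (F) we also get
\begin{equation}\label{eq:mem}
F_i=m_i+F_s-F_c\ge m_i\ge r^3/2\qquad(i\in S_2).
\end{equation}

\emph{Step 2: large directions have little budget left.} Define
\[
\Phi=\frac1{\beta_s^3P_s}+2\sum_{i\in S_2}\frac1{b_i^3P_i}\ \text{ in case (F)},\qquad\Phi=\frac1{\beta_c^3P_c}\ \text{ in case (R)}.
\]
Each index $k$ appearing in $\Phi$ has $F_k\ge r^3/3$, so $b_kP_k=\Omega(rM^{-1/3})$ by \eqref{eq:latez}. Using $N_2=O(M)$ in case (F) and $\beta_c^{-2}\le M^{2/3}$ in case (R), we get $\Phi=O(M^{4/3}/r)$.

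Lemma~\ref{lem:step} applies to these indices with $\delta=1/100$. Indeed, $\theta r=o(P_k)$, while $|h_k|\le3\eta e^{-2r^3/3}$ and $|p_{kj}|=O(M^2r)$. By \eqref{eq:identity} and $|h_s|+2\sum_{i\in S_2}h_i\le3h_c$, each step lowers $\Phi$ by at least $(1-15\delta)h_c\ge h_c/2$. Since $\Phi$ stays positive,
\begin{equation}\label{eq:tail}
\sum_{\tau=t_n}^th_c(\tau)\le2\Phi(t_n)=O(M^{4/3}/r).
\end{equation}

\emph{Step 3: the loss decreases.} Let $\tau\in[t_n,t]$ and $\mathbf V_\tau=\Wb^{(\tau+1)}-\Wb^{(\tau)}$. Within distance $1$ of $\Wb^{(\tau)}$, the first two derivatives of each $m_i$ are bounded by a fixed power of $r$. Hence $\|\mathbf V_\tau\|_F\le r^{O(1)}e^{-2r^3/3}$, and all margins exceed $r^3/3$ along the step. Along the step, therefore, $\|\nabla^2\cL\|\le r^{O(1)}e^{-r^3/3}\le1$. It follows that
\[
\cL(\Wb^{(\tau+1)})\le\cL(\Wb^{(\tau)})-\|\mathbf V_\tau\|_F^2/(2\eta).
\]
This gives \eqref{eq:loss} at time $t+1$, and also $\sum_{\tau=t_n}^t\|\mathbf V_\tau\|_F^2\le1$.

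\emph{Step 4: the three bounds in \eqref{eq:inv} at most double.} Sums over $\tau$ run from $t_n$ to $t$. For $k\in D$, \eqref{eq:tail} gives
\[
\sum_\tau|\Delta_{kj}|=O(M^{4/3}/r)(3\theta r)^2=o(\theta r).
\]
Next, $\sum_{k\in\cK}|h_k|\le3h_c$, so \eqref{eq:latez} and \eqref{eq:tail} give
\[
\sum_\tau\sum_{k,j}|\Delta_{kj}|=O(M^{16/3}r)=o(M^6r).
\]
These prove the bounds on $p_{kj}$ and $R$. For $Q$ we expand
\[
Q(t+1)^2-Q(t_n)^2=\sum_\tau\Big(2\la\Wb^{(\tau)},\mathbf V_\tau\ra-2\la\Wb^{(0)},\mathbf V_\tau\ra+\|\mathbf V_\tau\|_F^2\Big).
\]
By homogeneity, $\la\Wb^{(\tau)},\mathbf V_\tau\ra=\sum_ih_im_i$. The terms with $m_i\le16r^3$ contribute at most $O(M^{4/3}r^2)$ in total, by \eqref{eq:tail}. The other terms contribute at most $3\eta t_{n+1}\cdot16r^3e^{-16r^3}=o(1)$. Also
\[
\sum_\tau|\la\Wb^{(0)},\mathbf V_\tau\ra|\le\omega\sum_\tau\sum_{k,j}|\Delta_{kj}|=O(M^4r).
\]
Hence $Q(t+1)^2\le(1+o(1))M^4r^2$. This closes the inner induction.

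Since $r_{n+1}=2r$, we have proved \eqref{eq:inv} at time $t_{n+1}$. By \eqref{eq:tail} and $\eta(t_{n+1}-t_n)\ge e^{8r^3}/2$, some time in $[t_n,t_{n+1})$ has $\sum_i\psi(m_i)\le NMe^{-8r^3}$. By Step~3, $N\cL(\Wb^{(t_{n+1})})\le2NMe^{-8r^3}\le e^{-2r_{n+1}^3/3}$. This closes the outer induction. The claims about predictions follow from \eqref{eq:gap}, the bound $Q\le2M^2r_n$ and Lemma~\ref{lem:test}.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda$ small in terms of $\epsilon$ and $\alpha_0$. Lemma~\ref{lem:plateau} then gives $(1-\epsilon)T_0\le\tau_1\le\tau_2\le(1+\epsilon)T_0$ and $\tau_3>(1-\epsilon)T_1$.

(1) For $t\le(1-\epsilon)T_0$ we have $0\le A_s\le(1-\epsilon/2)B_s$, so both $s$ and $\bar s$ are $(\epsilon/2)$-dormant. For $t<\tau_3$, the index $c$ is $\lambda$-dormant. Now (C2) and Lemma~\ref{lem:clock}(c) give the two correlation bounds. On $[\tau_2,\tau_3)$ we have $|F_s-\zeta^*|\le2\lambda+o(1)$ and $F_c=o(1)$. Lemma~\ref{lem:test} with $r=1$ shows that the network follows $a$.

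(2) Lemma~\ref{lem:sub} gives $\max_j|z_{cj}|=O(\omega)$ up to $T_*$. On $[\tau_2,T_*]$, Lemma~\ref{lem:plateau} gives $F_s-|F_c|=\Omega(1)$. So the network follows $a$ there, and $\max_jz_{sj}=\Omega(J^{-1/3})$. At time $T_*$, the index $c$ is dormant, and by Lemma~\ref{lem:group} so is some $i_1\in S_1$, both with a constant $\kappa$. Also $N_2=O(\beta_c^{-3})=O(M)$. Thus case (F) of Lemma~\ref{lem:late} applies. On $[t_n,t_{n+1})$ it gives $\max_j|z_{cj}|=O(\omega r_n/M)$ and $\max_jz_{sj}=\Omega(r_nJ^{-1/3})$. In both time ranges the ratio of the two correlations is $O(\omega J^{1/3})=\tilde O(\sigma_0)$.

(3) Use Lemmas~\ref{lem:recover} and~\ref{lem:test} up to $T_*$, and case (R) of Lemma~\ref{lem:late} afterwards. In both ranges $F_c\ge1$, so $\max_jz_{cj}\ge J^{-1/3}/\beta_c$.

In (2) and (3), the loss tends to zero by Lemma~\ref{lem:late}.
\end{proof}

\begin{remark}[Comparison with minimum norm]\label{rem:norm}
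Let $\Gamma\le1-\epsilon$ and $t\ge T_*$. Rescale $\Wb^{(t)}$ so that its smallest training margin is $1$. By \eqref{eq:mem}, each $i\in S_2$ then has $F_i\ge1$, so $\sum_jz_{ij}^2\ge b_i^{-2}$. The Gram matrix of $(\ub_i)_{i\in S_2}$ has norm $1+o(1)$, because $N_2=O(M)$. Hence the rescaled weights have squared norm $\Omega(N_2)$. In contrast, the single filter $2\vb_c/\beta_c$ has all margins equal to $8+o(1)$ and squared norm $4\beta_c^{-2}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}
\begin{proof}
Let $\hat\Gamma=2\sum_{i\in S_2}B_i/B_c$ and $\kappa=1/\log^2J$. We first show that $\hat\Gamma$ decides the outcome. Since $\Gamma\to1$, we have $N_2=O(M)$, and (C1) gives $|A_s|=O(B_c/N_2)=o(\kappa B_c)$. Also $M^{-3}=o(\kappa)$. By Lemma~\ref{lem:group}, some $i_1\in S_1$ is $\kappa$-dormant at time $T_*$.

If $\hat\Gamma\le1-3\kappa$, then \eqref{eq:identity} and (C1) give $A_c(T_*)\le(1-\kappa)B_c$. So case (F) of Lemma~\ref{lem:late} applies. If $\hat\Gamma\ge1+3\kappa$, then some $i_2\in S_2$ is $\kappa$-dormant at time $T_*$. Otherwise \eqref{eq:identity} would give
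\[
A_c(T_*)\ge\big((1-\kappa)(1+3\kappa)-o(\kappa)\big)B_c,
\]
contradicting (C1). So case (R) applies.

It remains to find the law of $\hat\Gamma$. Let $L=2\log J$ and $X_k=P_k(0)/\sigma_0$. Chebyshev's inequality gives $N_2=(1-\alpha)N(1+o_{\mathbb P}(1/L))$. Together with Lemma~\ref{lem:init}(ii), this yields
\[
\hat\Gamma=\Gamma\,\big(1+o_{\mathbb P}(1/L)\big)\,\frac{X_c}{c_J}\cdot\frac1{N_2}\sum_{i\in S_2}\frac{c_J}{X_i},
\]
with $c_J$ as in Lemma~\ref{lem:max}. Put $G_k=\sqrt L(X_k-c_J)$. By that lemma, Lemma~\ref{lem:init}(iii) and Markov's inequality,
\[
L(\hat\Gamma-1)=x+G_c-\frac1{N_2}\sum_{i\in S_2}G_i+o_{\mathbb P}(1).
\]
Condition on data satisfying the bounds of Lemma~\ref{lem:init}(i) and (ii). The Gaussian vector $(z_{ij}(0)/\sigma_0)_{i\in S_2,j\in[J]}$ has covariance within $O(\sqrt JN_2\sqrt{\log d/d})=o(1)$ of the identity in Frobenius norm. By Lemma~\ref{lem:tv}, we may treat the $G_i$ as independent, at a cost of $o(1)$ in probability. Their means tend to $\gamma_{\mathrm E}$ and their variances are bounded, so their average tends to $\gamma_{\mathrm E}$ in probability.

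Thus $L(\hat\Gamma-1)$ converges in law to $x+G-\gamma_{\mathrm E}$, where $G$ is standard Gumbel. This law is continuous, and $L\kappa\to0$. Hence
\[
\mathbb P(\hat\Gamma\le1-3\kappa)\to\mathbb P(G<\gamma_{\mathrm E}-x)=\exp(-e^{x-\gamma_{\mathrm E}}),
\]
and $\mathbb P(\hat\Gamma\ge1+3\kappa)$ tends to the complementary value. The two outcomes in the theorem are disjoint, so the result follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:rw}}\label{app:rw}
\begin{proof}
The event of Lemma~\ref{lem:init} does not depend on the weights $q_i(t)$, so the first claim is Lemma~\ref{lem:sub}. Under the extra hypothesis, that lemma also gives
\[
|F_c|=O(\beta_c^3J\sigma_0^3\log^{3/2}d)=o(\sigma_0^3\sqrt J).
\]
Choose a group $(y,a)$ with $yaF_s\le0$. Its accuracy is at most $\mathbb P_{\bxi}\big(y\sum_j\la\wb_j,\bxi\ra^3\ge-|F_c|\big)$.

The Gaussian vector $(\la\wb_j,\bxi\ra/(\sigma_p\sigma_0))_{j\in[J]}$ has covariance $\Sigma_{jj'}=\la\wb_j,\wb_{j'}\ra/(\sigma_0^2d)$. We have $\|\wb_j-\wb_j^{(0)}\|\le M^3$ by Lemma~\ref{lem:clock}, and $\sigma_0\sqrt d\ge M^8$. So Lemma~\ref{lem:init}(ii) gives $\|\Sigma-\Ib\|_F=O(M^{-4})$. By Lemma~\ref{lem:tv}, the accuracy is at most
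\[
\mathbb P\Big(\sum_{j=1}^Jg_j^3\ge-o(\sqrt J)\Big)+o(1),
\]
where the $g_j$ are independent standard Gaussians. The central limit theorem shows that this is $1/2+o(1)$.
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}[One step of the reciprocal]\label{lem:step}
Let $0<\delta\le1/100$, and let $h$, $p_j$, $z_j$ ($j\in[J]$) be real numbers with $P=\max_jp_j>0$. Suppose that $|z_j-p_j|\le\delta\max\{|p_j|,P\}$ and $|hp_j|\le\delta$ for all $j$. Then $P'=\max_j(p_j+hz_j^2)$ is positive, and
\[
\Big|\frac1P-\frac1{P'}-h\Big|\le5\delta|h| .
\]
\end{lemma}
\begin{proof}
If $p_j<-P$, then $|h|z_j^2\le\delta(1+\delta)^2|p_j|$, so $p_j+hz_j^2<0$. For the other $j$ we have $|z_j^2-p_j^2|\le3\delta P^2$. The map $p\mapsto p+hp^2$ is increasing on $[-P,P]$. Hence $P'=P+hP^2(1+e)>0$ for some $|e|\le3\delta$. Therefore
\[
\frac1P-\frac1{P'}=h\cdot\frac{1+e}{1+hP(1+e)}.
\]
Since $|hP|\le\delta$, the last fraction is within $5\delta$ of $1$.
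\end{proof}

\begin{lemma}[Gaussian maxima]\label{lem:max}
Let $X$ be the maximum of $J$ independent standard Gaussians, and let $L=2\log J$. There are constants $c_J=(1+o(1))\sqrt L$ such that $G^{(J)}=\sqrt L(X-c_J)$ converges, in law and in its first two moments, to the Gumbel law $\mathbb P(G\le u)=\exp(-e^{-u})$, whose mean is $\gamma_{\mathrm E}$. Moreover,
\[
\mathbb E\Big|L\Big(\frac{c_J}{\max\{X,1\}}-1\Big)+G^{(J)}\Big|\to0 .
\]
\end{lemma}
\begin{proof}
The first statement is classical; see \citet{pickands1968} for the convergence of moments. On the event $\{X\ge\sqrt{\log J}\}$, the expression inside the absolute value equals $G^{(J)}(1-\sqrt L/X)$. The second factor is bounded there and tends to zero in probability. The complementary event has probability at most $\exp(-J^{1/3})$ for large $J$, by the standard lower bound on the Gaussian tail. On it, the expression has size at most $O(L^{3/2})+|G^{(J)}|$. The Cauchy--Schwarz inequality shows that both contributions tend to zero.
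\end{proof}

\begin{lemma}[Nearly independent Gaussians]\label{lem:tv}
If $\Sigma$ is a covariance matrix with $\|\Sigma-\Ib\|_F\le1/2$, then the total variation distance between $\cN(0,\Sigma)$ and $\cN(0,\Ib)$ is at most $\|\Sigma-\Ib\|_F$.
\end{lemma}
\begin{proof}
Let $e_1,e_2,\dots$ be the eigenvalues of $\Sigma-\Ib$. The Kullback--Leibler divergence equals $\frac12\sum_l(e_l-\log(1+e_l))\le\frac12\sum_le_l^2$. Apply Pinsker's inequality.
\end{proof}

\end{document}
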